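# Bidirectional Self-Normalization Survives Training at Width Nearly Linear in Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees against vanishing and exploding gradients are usually proved for random weights, which training destroys. We show that the guarantee survives training. We consider networks with orthogonal weights and a fixed nonlinear activation function that is smooth, stable and Gaussian-Poincaré normalized. For $n$ separated inputs, arbitrary bounded labels and depth $L$, width $\tilde O(n^4L)$ suffices for noise-free gradient descent to converge to zero loss, with the forward and backward signals normalized in every layer at every step. The standard convergence theorems require width exponential in $L$ for smooth activations and of order $L^{12}$ for ReLU. Our proof does not control a neighborhood of the initialization. It shows that gradient descent compresses volume too slowly to find the exponentially small set of weights on which normalization fails.

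## 1 Introduction

A deep neural network is hard to train when the gradient changes scale from layer to layer. Signal propagation theory explains how to choose a random network in which this does not happen [Poole et al., 2016; Schoenholz et al., 2017]. Lu, Gould and Ajanthan [2020] gave a rigorous version. Their bidirectionally self-normalizing neural networks (BSNNs) combine orthogonal weights with Gaussian-Poincaré normalized (GPN) activation functions. At fixed depth and large width, these networks preserve the norms of the forward and backward signals.

That theorem concerns independent Haar-distributed weights. One gradient step couples the weights to each other and to the data. Lu et al. observed experimentally that gradients remain stable during training, at depth 200 and width only 500. This is the property that matters for learning, and it was left without proof.

The usual way to pass from initialization to training is to control all weights in a ball around the initial point. This is expensive in depth. It requires width $2^{O(L)}$ for smooth activations [Du et al., 2019] and a high power of $L$ for ReLU [Allen-Zhu et al., 2019; Zou and Gu, 2019]. Perturbative calculations suggest instead that the ratio of depth to width is what counts [Roberts et al., 2022].

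This paper closes the gap for smooth, stable BSNNs, in three steps. First, we show that at width $d$ normalization fails only on a set of Haar measure $e^{-cd/L}$. Second, we bound the rate at which gradient descent compresses Haar measure. This transfers properties of the initialization to the trained network, for general losses and mini-batch schedules. Third, we deduce global convergence, with normalization at all times, at width linear in depth up to a logarithm.

## 2 Theory

We state the results here and prove them in the Appendix. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The positive constants $c,C,\epsilon_0$, and those in $O(\cdot)$, depend only on the activation function.

**Definition 1 (Neural Network).** For weights $\theta=(W_1,\dots,W_L)\in\mathbb O(d)^L$, a readout $a\in\mathbb R^d$ and an input $x=x_1$, let
$$h_l=W_lx_l,\qquad x_{l+1}=\phi(h_l),\qquad f(x)=\langle a,x_{L+1}\rangle .$$
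The backward signal is $y_l=\partial f/\partial h_l$.

**Definition 2 (Approximate Self-Normalization).** The network is $\epsilon$-self-normalizing on a set $\mathcal X$ if, for all $x\in\mathcal X$ and $l\le L$,
$$\big||x_l|^2/d-1\big|\le\epsilon,\qquad \big||y_l|^2-1\big|\le\epsilon .$$

Since $\partial f/\partial W_l=y_lx_l^T$, the gradient norms of any two layers then differ by a factor of at most $(1+\epsilon)/(1-\epsilon)$, for every sample and every loss.

### 2.1 Training on the Orthogonal Group

Take the matrices $e_ie_j^T-e_je_i^T$, $i<j$, in each layer as an orthonormal basis $\{\Omega_\alpha\}$ of the $L$-tuples of skew-symmetric matrices. This defines a bi-invariant metric on $\mathbb O(d)^L$, whose normalized volume is Haar measure. For such a tuple $A$, write $e^A\theta=(e^{A_l}W_l)_l$. Set
$$\partial_\alpha u(\theta)=\tfrac{d}{ds}u(e^{s\Omega_\alpha}\theta)\big|_{s=0},\qquad \nabla u=\sum_\alpha(\partial_\alpha u)\Omega_\alpha,\qquad \Delta u=\sum_\alpha\partial_\alpha^2u .$$

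Fix inputs $\mathcal X=\{x^1,\dots,x^N\}$. Gradient descent is the iteration
$$\theta_{k+1}=e^{-\eta\nabla E_k(\theta_k)}\theta_k,\qquad E_k=\ell_k\big(f(x^1),\dots,f(x^N)\big).\tag{1}$$
All layers use the same step size, and $a$ is not trained. The $C^2$ losses $\ell_k$ are chosen independently of the initialization. They satisfy $\sum_{i,j}|\partial_i\partial_j\ell_k|\le2$ and $\sum_i|\partial_i\ell_k(0)|\le d$. Mini-batch averages of the square or logistic loss with bounded labels are examples.

### 2.2 Constraints on Activation Functions and Inputs

Let $z\sim\mathcal N(0,1)$.

**Assumptions.**

1. *Every input has $|x|^2=d$, and $\langle x,x'\rangle\ge0$ for all $x,x'\in\mathcal X$.*
2. *Initially the $W_l$ are Haar distributed and $a\sim\mathcal N(0,I/d)$, all independent.*
3. *The function $\phi$ is not affine, and it is GPN: $\mathbb E\phi(z)^2=\mathbb E\phi'(z)^2=1$.*
4. *The derivatives of $\phi$ of orders one to five are bounded and continuous.*
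5. *The function $\phi$ is stable: $\nu=\mathbb E[z\phi(z)\phi'(z)]$ satisfies $|\nu|<1$.*

Assumption 1 can be arranged by normalizing the data, appending a constant coordinate and padding with zeros. Assumption 5 says that $q=1$ attracts under the map $V(q)=\mathbb E\phi(\sqrt qz)^2$, because $V'(1)=\nu$.

Let $g(\rho)=\mathbb E\phi(z)\phi(z')$ for standard Gaussians with correlation $\rho$. Starting from $\rho_1=\langle x,x'\rangle/d$, put $\rho_{l+1}=g(\rho_l)$. The neural tangent kernel [Jacot et al., 2018] and its normalized infinite-width limit are
$$K(x,x')=\langle\nabla f(x),\nabla f(x')\rangle,\qquad \Theta(x,x')=\frac1L\sum_{l=1}^L\rho_l\prod_{j=l}^Lg'(\rho_j)\in[0,1].$$

**Proposition 1.** *Suppose $n$ inputs have pairwise correlations at most $1-\gamma$, and $L\ge C\gamma^{-1}\log(2n)$. Then their $n\times n$ matrix $\Theta$ satisfies $\Theta\succeq cI$.*

**Definition 3 (Regularity).** The network is $\epsilon$-regular if it is $\epsilon$-self-normalizing on $\mathcal X$ and, for all $x,x'\in\mathcal X$ and $l\le L$:

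- $|K(x,x')/(dL)-\Theta(x,x')|\le\epsilon$;
- the empirical variance of the entries of $\phi'(h_l)$ is within $\epsilon$ of $\operatorname{Var}\phi'(z)>0$.

The second condition quantifies the test by which Lu et al. distinguish a nonlinear network from a pseudo-linear one.

### 2.3 Persistence Theorems

Throughout, Assumptions 1–5 hold, $0<\epsilon\le\epsilon_0$ and $0<\eta\le d^{-25}$.

**Theorem 1 (Initialization).** *Suppose $\epsilon^2d/L\ge C\log(Nd)$. With probability at least $1-e^{-c\epsilon^2d/L}$, the initial network is $\epsilon$-regular and*
$$|\Delta f(x)|\le\epsilon\,d^{3/2}L\qquad\text{for all }x\in\mathcal X.$$

We measure the amount of training by
$$T_k=k\eta dL,\qquad P_k=\eta dL\sum_{j<k}\sum_i|\partial_i\ell_j|,$$
where $\partial_i\ell_j$ is evaluated at the outputs of step $j$. Since $K$ has size $dL$, $T_k$ is the training time in its natural unit. While the network is regular, no output moves by more than $O(P_k)$.

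**Theorem 2 (Persistence).** *Suppose $\epsilon^2d/L\ge C\log(N/\eta)$. Call step $k$ admissible if*
$$T_k\le c\,\epsilon^2d/L\qquad\text{and}\qquad P_k\le c\,\epsilon\sqrt d/L .$$
*With probability at least $1-e^{-c\epsilon^2d/L}$, the network is $\epsilon$-regular at every admissible step. Moreover, for every Borel set $\mathcal B$, every $k$ and every $p\ge0$,*
$$\mathbb P\{(\theta_k,a)\in\mathcal B,\ k\text{ admissible},\ P_k\le p\}\le e^{1+4T_k+\epsilon\sqrt d\,p}\,\mathbb P\{(\theta_0,a)\in\mathcal B\}+e^{-c\epsilon^2d/L}.$$

Thus any property that fails rarely enough at initialization also holds during training. The theorem does not require separated data or a decreasing loss, and it allows exponentially many inputs.

For the square loss we can remove the time limit. Let $x^1,\dots,x^n$ be training inputs with targets $|t_i|\le\sqrt d$. The rest of $\mathcal X$ consists of test inputs. Let
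$$E=\frac{|r|^2}{2n},\qquad r=\Pi\big(f(x^i)-t_i\big)_{i\le n},$$
where $\Pi$ is either $I$ or $I-\mathbf 1\mathbf 1^T/n$. The second choice corresponds to an output bias kept at its optimal value.

**Theorem 3 (Global Convergence).** *Suppose the training kernel matrix satisfies $\Theta\succeq\lambda I$ with $\lambda>0$. Let $\epsilon\le\lambda/(6n)$, $R>0$ and*
$$d\ \ge\ \frac{CnL}{\epsilon^2\lambda^2}\Big(\log\frac N\eta+LR^2\Big).\tag{2}$$
*With probability at least $1-\mathbb P\{|r_0|>R\}-e^{-c\epsilon^2d/L}$:*

*(a) the network is $2\epsilon$-regular at every step $k\ge0$;*

*(b) $|r_k|\le\big(1-\eta dL\lambda/(2n)\big)^k|r_0|$ for all $k$;*

*(c) the weights converge, and for every $x\in\mathcal X$ the limit agrees with kernel regression:*
$$f_\infty(x)=f_0(x)-\Theta(x,\cdot)(\Pi\Theta\Pi)^{+}r_0+O\big(\epsilon n^{3/2}R/\lambda^2\big).$$

At initialization, the outputs of separated inputs differ by order $L^{-1/2}$ (Lemma 4). The predictor whose initial values vary on the scale of the labels is therefore $\sqrt Lf+b$. Theorem 3 applies to it with the centering $\Pi$ and the labels divided by $\sqrt L$.

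**Corollary 1 (Width Nearly Linear in Depth).** *Take $n$ inputs as in Proposition 1, arbitrary labels in $[-1,1]$, $\delta\in(0,1)$ and $\eta=d^{-25}$. Suppose*
$$d\ge Cn^3L\big(\log d+n\log(2/\delta)\big).$$
*With probability at least $1-\delta$, gradient descent drives the square loss of $\sqrt Lf+b$ to zero, halving it every $\operatorname{poly}(d)$ steps. The network is $O(1/n)$-self-normalizing on the data at every step.*

**Sketch of the proofs.** By Liouville's theorem, gradient flow multiplies volume by $\exp(-\int\Delta E\,dt)$. Consider the initial points whose trajectories first leave the good set of Theorem 1 at a given step. Until then, $\Delta E$ is controlled by the kernel and by $\Delta f$, so these points have lost a limited amount of volume. They now lie in a set of measure $e^{-c\epsilon^2d/L}$, so they had small measure to begin with.

The main estimate is the bound on $\Delta f$. Each of the $L$ layers contributes a vector of length $O(d^{3/2}L)$ to $\Delta x_{L+1}$. We prove that, with overwhelming probability, these vectors add up as if they were orthogonal. This saves a factor of $L$ in the width.

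## 3 Examples

### 3.1 Activation Functions

Let $\sigma$ be tanh, erf or arctan, and let $\phi=\alpha\sigma+\beta$ be its GPN version. Since $\sigma$ is odd and strictly concave on $(0,\infty)$, we have $0<z\sigma(z)\sigma'(z)<\sigma(z)^2$ for $z\neq0$. Hence
$$0<\nu=\alpha^2\mathbb E[z\sigma\sigma']<\alpha^2\mathbb E\sigma^2\le1 .$$
All our assumptions therefore hold for the Tanh-GPN function of Lu et al. The activation does not depend on depth or width.

### 3.2 Output Scales

Condition (2) also covers other scalings, for data as in Proposition 1. For the unscaled predictor $f$ without a bias, $R^2=O(n)$ with high constant probability, and width $\tilde O(n^4L^2)$ suffices.

At large width, (2) allows $R$ up to $c\sqrt d/(n^{3/2}L)$. So the predictor may be multiplied by a factor as small as $Cn^2L/\sqrt d$, which is the mean-field scaling in $d$. In no case do we subtract the initial function, a device that makes training linear when the output scale is large [Chizat et al., 2019].

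## 4 Discussion

Lu et al. [2020] prove norm preservation for random weights, at fixed depth, with the backward vector held fixed. Our results treat the actual backward signal at growing depth along the training trajectory. Hanin and Nica [2020] identify $L/d$ as the scale of kernel fluctuations in ReLU networks, at initialization and for one update. Expansions in $1/d$ appear in Roberts et al. [2022] and, for orthogonal weights, in Day et al. [2023] and Guillen and Gerken [2026]. The infinite-width behavior behind Proposition 1 is known [Hayou et al., 2019; Xiao et al., 2020].

Among convergence theorems, Du et al. [2019] need width exponential in depth for smooth fully connected networks. Zou and Gu [2019] need $\tilde\Omega(n^8L^{12})$ for ReLU. Both use unconstrained Gaussian weights. Smaller widths are known for linear networks [Hu et al., 2020] and for specially designed initializations [Chatterjee, 2022]. We know of no earlier theorem giving noise-free convergence with stable gradients at nearly linear width for a smooth activation that stays nonlinear in every layer.

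Two works are closest in method. Clerico et al. [2022] track the density of gradient descent through the Laplacian of the loss to obtain PAC-Bayes bounds. Our Lemma 6(b) is a group version of their change of variables. Tsipory et al. [2026] use a change of measure to prove global convergence for Langevin dynamics, followed by a phase of gradient flow. We add no noise. The density bound is instead obtained from the same good event that it preserves.

Our results have limits. ReLU and SELU are not smooth enough for the proof. The readout is scalar and frozen. The step size is polynomially small, so the dynamics is essentially gradient flow. We have not optimized the power of $n$, and we prove no lower bound on the width.

## 5 Conclusion

For smooth, stable BSNNs of width nearly linear in depth, the vanishing/exploding gradients problem does not return during training, and gradient descent fits the data. The reason is that bad weights are rarer than training can compensate for by compressing volume. Large step sizes, nonsmooth activations and width $\tilde O(nL)$ are natural next targets.

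## References

- Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
- S. Chatterjee. Convergence of gradient descent for deep neural networks. arXiv:2203.16462, 2022.
- L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
- E. Clerico, T. Farghly, G. Deligiannidis, B. Guedj, A. Doucet. Generalisation under gradient descent via deterministic PAC-Bayes. arXiv:2209.02525, 2022.
- H. Day, Y. Kahn, D. Roberts. Feature learning and generalization in deep networks with orthogonal weights. arXiv:2310.07765, 2023.
- S. Du, J. Lee, H. Li, L. Wang, X. Zhai. Gradient descent finds global minima of deep neural networks. ICML, 2019.
- M. Guillen, J. Gerken. Criticality and saturation in orthogonal neural networks. arXiv:2605.06563, 2026.
- B. Hanin, M. Nica. Finite depth and width corrections to the neural tangent kernel. ICLR, 2020.
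- S. Hayou, A. Doucet, J. Rousseau. On the impact of the activation function on deep neural networks training. ICML, 2019.
- W. Hu, L. Xiao, J. Pennington. Provable benefit of orthogonal initialization in optimizing deep linear networks. ICLR, 2020.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel. NeurIPS, 2018.
- Y. Lu, S. Gould, T. Ajanthan. Bidirectionally self-normalizing neural networks. arXiv:2006.12169, 2020.
- E. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge, 2019.
- B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.
- D. Roberts, S. Yaida, B. Hanin. *The Principles of Deep Learning Theory.* Cambridge, 2022.
- S. Schoenholz, J. Gilmer, S. Ganguli, J. Sohl-Dickstein. Deep information propagation. ICLR, 2017.
- M. Tsipory, O. Gaash, I. Harel, N. Srebro, D. Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775, 2026.
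- R. Vershynin. *High-Dimensional Probability.* Cambridge, 2018.
- L. Xiao, J. Pennington, S. Schoenholz. Disentangling trainability and generalization in deep neural networks. ICML, 2020.
- D. Zou, Q. Gu. An improved analysis of training over-parameterized deep neural networks. NeurIPS, 2019.

## Appendix A. Proofs

**Notations.** Let $D_l=\operatorname{diag}\phi'(h_l)$ and $q_l=|x_l|^2/d$. For $k\le l\le L+1$ let $J_{k,l}=D_{l-1}W_{l-1}\cdots D_kW_k$, with $J_{k,k}=I$. Put
$$\chi(q)=\mathbb E\phi'(\sqrt qz)^2,\qquad\vartheta=\frac{1+|\nu|}2,\qquad\tau=\frac{\epsilon}{\sqrt L},\qquad H=d\tau^2=\frac{\epsilon^2d}L .$$
We always assume that $\epsilon$ is small and that $H\ge C\log d$ for a large $C$. In particular $d$ is large and $L\le d$.

An event is *likely* if it fails with probability at most $e^{-cH}$. An intersection of polynomially many (in $d$) likely events is likely. Let $\mathcal F_l=\sigma(W_1,\dots,W_{l-1})$. Primes on network quantities refer to a second input.

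We use the Bernstein and Hanson–Wright inequalities [Vershynin, 2018], Azuma's inequality for sub-gaussian martingale differences, and two facts from Meckes [2019, Chapters 2 and 5].

**(F1)** For $4\le m\le d-4$, an $m\times4$ block $B$ of a Haar matrix has density proportional to $\det(I-B^TB)^{(d-m-5)/2}$ on $\|B\|<1$.

**(F2)** Consider a 1-Lipschitz function on the unit sphere, or on either component of $\mathbb O(d)$ with the Frobenius distance. It deviates from its mean by more than $t$ with probability at most $2e^{-cdt^2}$.

**The correlation map.** The Hermite expansion gives $g(\rho)=\sum_kp_k\rho^k$ with $p_k\ge0$ and $\sum p_k=\sum kp_k=1$. Since $\phi$ is not affine, $p_0=\sum_{k\ge2}(k-1)p_k>0$, and $0<g''(1)=\mathbb E\phi''(z)^2<\infty$.

Thus $\psi(\delta)=2-2g(1-\delta/2)$ is increasing and strictly concave on $[0,2]$. It satisfies $\psi(2)<2$ and $\psi(\delta)=\delta-g''(1)\delta^2/4+o(\delta^2)$. By compactness,
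$$c\le1/\psi(\delta)-1/\delta\le C\qquad(0<\delta\le2).\tag{3}$$
The sequence $\bar\delta_l=2-2\rho_l$ obeys $\bar\delta_{l+1}=\psi(\bar\delta_l)$. Hence, for $j\le l$,
$$\bar\delta_l\le C/l,\qquad\bar\delta_j\le\big(1+C(l-j)\big)\bar\delta_l,\qquad0\le1-g'(\rho_l)\le C/l.\tag{4}$$

*Proof of Proposition 1.* As a function of $\rho_1$, $\Theta$ is a power series $\sum_k\pi_k\rho_1^k$ with $\pi_k\ge0$ and $\sum\pi_k=1$.

Take $\rho_1=1-1/L$. By (3), $\bar\delta_l\ge c/L$ for $l\le L$. So $g'(\rho_l)=\psi'(\bar\delta_l)\le\psi(\bar\delta_l)/\bar\delta_l\le1-c/L$, and $\Theta\le1-2c_2$ at this point for a constant $c_2>0$. It follows that
$$2c_2\le\sum_k\pi_k\big(1-(1-1/L)^k\big)\le c_2+\sum_{k\ge c_2L}\pi_k .$$
Every entrywise power of the correlation matrix is positive semidefinite. For $k\ge c_2L$, the $k$-th power is at least $(1-ne^{-\gamma k})I\succeq I/2$. Hence $\Theta\succeq(c_2/2)I$. ∎

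**Lemma 1.** *Let $Q\in\mathbb R^{d\times4}$ have orthonormal columns, let $W$ be Haar, and let $\omega_j$ be the rows of $\sqrt dWQ$. Let $F\in C^2(\mathbb R^4)$ and its first two derivatives be $O(1+|\omega|^3)$. Put*
$$\xi=\frac1d\sum_jF(\omega_j)-\mathbb EF(Z),\qquad Z\sim\mathcal N(0,I_4).$$
*Then $|\mathbb E\xi|\le C/d$. If also $F=O(1+|\omega|^2)$, then $\mathbb P\{|\xi|>t\}\le Ce^{-cdt^2}$ for all $t>0$.*

*Proof.* The vector $Z$ has the law of $S\omega_1$, where $S\ge0$ is independent of $\omega_1$ and $dS^2\sim\chi^2_d$. We have $\mathbb E[(S-1)^2(1+S)^3]\le C/d$ and $\mathbb E(S-1)=-\frac12\mathbb E(S-1)^2$. A second-order expansion of $F(S\omega_1)$ at $S=1$ proves the first claim.

Let $B$ consist of $m\in\{\lfloor d/2\rfloor,\lceil d/2\rceil\}$ rows of $WQ$. By (F1), its density relative to independent $\mathcal N(0,1/d)$ entries is proportional to $\exp\sum_{i=1}^4u(\lambda_i)$. Here the $\lambda_i<1$ are the eigenvalues of $B^TB$, and
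$$u(\lambda)=\tfrac{d-m-5}2\log(1-\lambda)+\tfrac d2\lambda .$$
The function $u$ is maximal at $\lambda_*=(m+5)/d$, and $|u''|\le Cd$ on $[0,3/4]$.

Under the Gaussian law, $\mathbb E\|B^TB-\frac mdI\|_F^2\le C/d$. So with probability at least $1/2$, all $\lambda_i$ are within $C/\sqrt d$ of $\lambda_*$. There the relative density is at least a constant times its supremum. Since it integrates to one, its supremum is at most $C$.

Bernstein's inequality, applied to each half of the rows, now gives the tail bound for bounded $t$. Larger $t$ do not occur, because $\sum_j|\omega_j|^2=4d$ implies $|\xi|\le C$. ∎

**Noises.** Call $(\xi_l)$ a *noise* if $\xi_l$ is $\mathcal F_{l+1}$-measurable and satisfies both conclusions of Lemma 1 conditionally on $\mathcal F_l$. A linear combination of noises is a noise if its coefficients are $\mathcal F_l$-measurable with bounded absolute sum. By Azuma's inequality and $\sqrt L/d\le\tau/H$, it is likely that
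$$\Big|\sum_{l\in I}\xi_l\Big|\le\tau\sqrt{|I|}\qquad\text{for all intervals }I\subset\{1,\dots,L\}.\tag{5}$$

We apply Lemma 1 conditionally on $\mathcal F_l$, with the range of $Q$ containing the at most four vectors involved. Some applications need an $\mathcal F_l$-measurable bound, such as $q_l\le2$. When that bound fails we define the noise to be zero. On the likely events under consideration it never fails. We assume (5) for every noise that appears.

**Lemma 2.** *It is likely that $|q_l-1|\le C\tau$ for all $l\le L+1$, and that $|\sum_{l\in I}(q_l-1)|\le C\tau\sqrt{|I|}$ for all intervals $I$.*

*Proof.* By Lemma 1, $q_{l+1}=V(q_l)+\xi_l$. So $e_l=q_l-1$ satisfies $e_1=0$ and $e_{l+1}=\nu e_l+\xi_l+O(e_l^2)$. Induction gives $|e_l|\le2\tau/(1-|\nu|)$. Summing the recursion gives $(1-\nu)\sum_Ie_l=\sum_I\xi_l+O(\tau+|I|\tau^2)$, and $\tau\sqrt{|I|}\le\epsilon$. ∎

Taking logarithms, we conclude that for any noise and all intervals $I$,
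$$\prod_{l\in I}\big(\chi(q_l)+\xi_l\big)=1+O(\epsilon).\tag{6}$$

Next let $u$ be $\mathcal F_l$-measurable and $m=\langle u,x_l\rangle/\sqrt d$. Let $(h,\zeta)$ be centered Gaussian with variances $q_l,|u|^2$ and covariance $m$. Integration by parts gives
$$\mathbb E[\phi'(h)^2\zeta^2]=\chi(q_l)|u|^2+O(m^2),\qquad\mathbb E[\phi(h)\phi'(h)\zeta]=V'(q_l)m .$$
By Lemma 1 there are therefore noises $\xi,\tilde\xi$ with
$$|D_lW_lu|^2=(\chi(q_l)+\xi_l)|u|^2+O(m^2),\qquad\frac{\langle D_lW_lu,x_{l+1}\rangle}{\sqrt d}=V'(q_l)m+|u|\tilde\xi_l.\tag{7}$$
By Lemma 2, $|V'(q_l)|\le\vartheta$.

**Lemma 3.** *It is likely that, for all $k\le l\le L+1$,*
$$\|J_{k,l}\|_F^2=d(1+O(\epsilon)),\qquad|J_{k,l}^Tx_l|^2\le CdH,\qquad\|J_{k,l}\|^2\le Cl .$$

*Proof.* Fix $k$ and an $\mathcal F_k$-measurable unit vector $v$. Put $v_l=J_{k,l}v$, $m_l=\langle v_l,x_l\rangle/\sqrt d$ and $U=\max_l|v_l|$. The second identity in (7) gives $|m_l|\le\vartheta^{l-k}|m_k|+C\tau U$. The first identity and (6) then give $|v_l|^2=1+O(\epsilon+m_k^2+\epsilon^2U^2)$. So there is a constant $\epsilon_1$ such that, for $\epsilon\le\epsilon_1$, it is likely that
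$$U\le C,\qquad|v_l|^2=1+O(\epsilon+m_k^2),\qquad|m_l|\le|m_k|+C\tau.\tag{8}$$
Sum over an orthonormal basis, for which $\sum m_k^2=q_k\le2$. This proves the first two claims.

For the third we use the block argument of Allen-Zhu et al. [2019]. Let $l>k$. Apply (8) to the first $l-1$ layers with $\epsilon_1$ in place of $\epsilon$, so that $H$ becomes $H'=\epsilon_1^2d/(l-1)\ge H$. Each fixed unit vector satisfies $|J_{k,l}v|\le C$ except with probability $e^{-cH'}$.

Split the coordinates into at most $Cl$ blocks of size at most $c'H'$, with $c'$ small. The unit sphere of each block has a $1/2$-net of size at most $5^{c'H'}$. By a union bound, it is likely that $J_{k,l}$ has norm at most $2C$ on every block. Its squared norm is at most the sum of the squared norms on the blocks. ∎

**Lemma 4.** *For $x,x'\in\mathcal X$ let $\delta_l=|x_l-x_l'|^2/d$. It is likely that, for all $l$ and $k$,*
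$$\delta_l=\bar\delta_l\big(1+O(\tau\sqrt l)\big),\qquad\frac1d\operatorname{tr}\big(J_{k,L+1}J_{k,L+1}'^T\big)=\prod_{j=k}^Lg'(\rho_j)+O(\epsilon).$$

*Proof.* Lemma 3 covers $x=x'$, so let $\delta_1>0$.

*Step 1: Gaussian expansions.* Let $(h,h')$ be centered Gaussian with variances $s\pm b/2\le2$ and $\mathbb E(h-h')^2=\delta$. Put
$$M(s,b,\delta)=\mathbb E(\phi(h)-\phi(h'))^2,\qquad X(s,b,\delta)=\mathbb E\phi'(h)\phi'(h').$$
Along a segment of covariance matrices $\Sigma$, the derivative of $\mathbb EF$ is $\frac12\sum_{i,j}\dot\Sigma_{ij}\mathbb E\partial_i\partial_jF$. By Assumption 4, $M$ and $X$ thus have bounded derivatives of orders one and two on their convex domain, including its boundary.

Both functions are even in $b$. They also satisfy
$$M(s,0,0)=0,\quad \partial_\delta M(s,0,\delta)=X(s,0,\delta),\quad X(s,0,0)=\chi(s),\quad X(1,0,\delta)=\psi'(\delta).$$
Put $\beta=\chi'(1)(s-1)$. For $|s-1|\le C\tau$ and $\delta\le2$, Taylor's formula gives
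$$X=\psi'(\delta)+\beta+O(\tau^2+\tau\delta+b^2),\qquad M=\psi(\delta)+\delta\big(\beta+O(\tau^2+\tau\delta)\big)+O(b^2).\tag{9}$$
We evaluate these at $s_l=(q_l+q_l')/2$, $b_l=q_l-q_l'$ and $\delta_l$. By Lemma 2, $|\sum_I\beta_l|\le C\tau\sqrt{|I|}$.

*Step 2: distances.* Write $\phi(h)-\phi(h')=(h-h')\int_0^1\phi'(th+(1-t)h')\,dt$. This shows that Lemma 1 applies to $(\phi(h)-\phi(h'))^2/\delta_l$ and to $(\phi(h)^2-\phi(h')^2)/\sqrt{\delta_l}$, uniformly in $\delta_l$. Hence
$$\delta_{l+1}=M_l+\delta_l\xi_l,\qquad|b_{l+1}|\le\vartheta|b_l|+\tau\sqrt{\delta_l},\qquad b_1=0.$$

Put $\kappa_j=\log(\delta_j/\bar\delta_j)$, so that $\kappa_1=0$. Suppose inductively that $|\kappa_j|\le\log(2/\psi(2))$ for $j\le l$. This implies $\delta_j\le2$. By (4),
$$|b_j|\le C\tau\sum_{i<j}\vartheta^{j-i}\sqrt{\bar\delta_i}\le C\tau\sqrt{\delta_j}.$$
Since $\delta/\psi(\delta)=1+O(\delta)$, (9) gives
$$\log\delta_{j+1}=\log\psi(\delta_j)+n_j,\qquad n_j=\beta_j+\xi_j+O(\tau^2+\tau/j).$$
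Every interval sum of the $n_j$ within $\{1,\dots,l\}$ is $O(\tau\sqrt l)$.

The function $\psi$ increases and $\psi(\delta)/\delta$ decreases. So $\kappa_{j+1}=\alpha_j\kappa_j+n_j$ for some $\alpha_j\in[0,1]$, and
$$\kappa_{l+1}=\sum_{j\le l}\alpha_{j+1}\cdots\alpha_l\,n_j .$$
The weights lie in $[0,1]$ and are monotone in $j$. Summation by parts gives $|\kappa_{l+1}|\le C\tau\sqrt l\le C\epsilon$. This closes the induction and proves the first claim. By (4) and (9), it also gives
$$X_l=g'(\rho_l)+\beta_l+O(\tau^2+\tau/\sqrt l).\tag{10}$$

*Step 3: traces.* Fix $k$ and write $J=J_{k,l}$ and $\sigma_l=\operatorname{tr}(JJ'^T)/d$. Then $\sigma_k=1$, and $|\sigma_l|\le2$ by Lemma 3. For jointly Gaussian centered variables,
$$\mathbb E[\phi'(h)\phi'(h')\zeta\zeta']=X\,\mathbb E\zeta\zeta'+O\big((|\mathbb E\zeta h|+|\mathbb E\zeta h'|)(|\mathbb E\zeta'h|+|\mathbb E\zeta'h'|)\big).$$
Apply Lemma 1 to each pair of columns $Je_i,J'e_i$ and average over $i$. The fluctuations combine into a noise because $\|J\|_F\|J'\|_F\le2d$. By Cauchy–Schwarz, the error terms contribute at most
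$$Cd^{-2}\big(|J^Tx_l|+|J^Tx_l'|\big)\big(|J'^Tx_l|+|J'^Tx_l'|\big).$$
Lemma 3 and $\delta_l\le C/l$ give $|J^Tx_l'|\le|J^Tx_l|+\|J\|\sqrt{d\delta_l}\le C\sqrt{dH}$, and likewise for $J'$. Hence
$$\sigma_{l+1}=X_l\sigma_l+\xi_l+O(\tau^2).$$

Let $\Lambda_l=\exp(-\sum_{j=k}^{l-1}\beta_j)=1+O(\epsilon)$, and note that $\Lambda_{l+1}$ is $\mathcal F_l$-measurable. By (4) and (10),
$$\Lambda_{l+1}\sigma_{l+1}=g'(\rho_l)\Lambda_l\sigma_l+\Lambda_{l+1}\xi_l+O(\tau^2+\tau/\sqrt l).$$
Unroll this recursion. The factors $g'(\rho_l)\in[0,1]$ are deterministic, so the weighted fluctuations form a noise. Their sum is at most $\epsilon$ in absolute value, by (5). The remaining errors sum to $O(\epsilon)$. ∎

**Lemma 5.** *It is likely that $|\Delta x_{L+1}|\le C(dL)^{3/2}$, where $\Delta$ acts on each coordinate.*

*Proof.* *Step 1: a recursion.* Within one layer, $\sum_\alpha\Omega_\alpha^2=-(d-1)I$ and $\sum_\alpha\Omega_\alpha hh^T\Omega_\alpha^T=|h|^2I-hh^T$. Therefore
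$$\Gamma_l:=\frac1{dL}\sum_\alpha(\partial_\alpha x_l)(\partial_\alpha x_l)^T=\frac1{dL}\sum_{k<l}J_{k,l}\big(|x_k|^2I-x_kx_k^T\big)J_{k,l}^T .$$
This matrix is positive semidefinite and $\mathcal F_l$-measurable. By Lemmas 2 and 3, it is likely that
$$q_l\le2,\qquad\operatorname{tr}\Gamma_l\le Cd,\qquad\|\Gamma_l\|\le CL,\qquad x_l^T\Gamma_lx_l\le Cd^2\tau^2.\tag{11}$$

Let $w_j$ be the rows of $W_l$. Then
$$\Delta h_l=W_l\Delta x_l-(d-1)h_l,\qquad|\nabla h_{l,j}|^2=dL\,w_j^T\Gamma_lw_j+|h_l|^2-h_{l,j}^2 .$$
Put $u_l=(dL)^{-3/2}\Delta x_l$, so that $u_1=0$. The chain rule gives
$$u_{l+1}=D_lW_lu_l+s_l+\tilde s_l,\qquad s_{l,j}=\frac{\phi''(h_{l,j})\,w_j^T\Gamma_lw_j}{\sqrt{dL}},\qquad|\tilde s_l|\le CL^{-3/2}.\tag{12}$$

*Step 2: the size of $s_l$.* Condition on $\mathcal F_l$ and assume (11). The function $w\mapsto|\Gamma_l^{1/2}w|$ is $C\sqrt L$-Lipschitz and has mean at most $C$ on the sphere. By (F2), there is a constant $C_2$ such that all $w_j^T\Gamma_lw_j\le C_2$, except with probability $2de^{-cd/L}$. So it is likely that $|s_l|\le C/\sqrt L$.

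*Step 3: near-orthogonality.* Let $v$ be an $\mathcal F_l$-measurable unit vector and $m=\langle v,x_l\rangle/\sqrt d$. Put $\varphi=\phi'\phi''$ and
$$\Phi(W_l)=\frac1{\sqrt d}\sum_j\varphi(\langle w_j,x_l\rangle)\,\langle w_j,v\rangle\,\min(w_j^T\Gamma_lw_j,C_2).$$
On the event of Step 2, $\langle D_lW_lv,s_l\rangle=\Phi/\sqrt L$. The truncated factor is bounded and $C\sqrt L$-Lipschitz in $w_j$. Changing one factor at a time, we find for orthogonal $W,\tilde W$ that
$$|\Phi(W)-\Phi(\tilde W)|\le\frac C{\sqrt d}\big(|x_l|+\sqrt d+\sqrt L\big)\|W-\tilde W\|_F\le C\|W-\tilde W\|_F .$$
Each row is uniform on the sphere on both components of $\mathbb O(d)$, so $\Phi$ has the same mean on both. By (F2), it is likely that $|\Phi-\mathbb E\Phi|\le\tau$.

Removing the truncation changes $\mathbb E\Phi$ by at most $C\sqrt dLe^{-cd/L}\le\tau$. Diagonalize $\Gamma_l=\sum_i\gamma_iv_iv_i^T$ and put $m_i=\langle v_i,x_l\rangle/\sqrt d$. By the first part of Lemma 1, the untruncated mean is
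$$\sum_i\frac{\gamma_i}d\Big(\mathbb E[\varphi(h)\zeta\zeta_i^2]+O(1/d)\Big).$$
Here $(h,\zeta,\zeta_i)$ is centered Gaussian with covariance equal to the Gram matrix of $x_l/\sqrt d,\ v,\ v_i$. Integration by parts gives
$$\mathbb E[\varphi(h)\zeta\zeta_i^2]=m\,\mathbb E[\varphi'(h)\zeta_i^2]+2\langle v,v_i\rangle m_i\,\mathbb E\varphi'(h)=O(|m|+|m_i|).$$
By Cauchy–Schwarz and (11),
$$\sum_i\frac{\gamma_i}d|m_i|\le\Big(\frac{\operatorname{tr}\Gamma_l}d\Big)^{1/2}\Big(\frac{x_l^T\Gamma_lx_l}{d^2}\Big)^{1/2}\le C\tau .$$
Thus it is likely that $|\Phi|\le C(|m|+\tau)$. Take $v$ in the direction of $u_l$ and put $\mu_l=\langle u_l,x_l\rangle/\sqrt d$. We obtain
$$|\langle D_lW_lu_l,s_l\rangle|\le C\big(|\mu_l|+\tau|u_l|\big)/\sqrt L.\tag{13}$$

*Step 4: summation.* Let $U=\max_l|u_l|$. By (7) and (12),
$$|\mu_{l+1}|\le\vartheta|\mu_l|+\tau U+C/\sqrt L,$$
so $|\mu_l|\le C(1+\epsilon U)/\sqrt L$. Square (12) and use (7) and (13):
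$$|u_{l+1}|^2=(\chi(q_l)+\xi_l)|u_l|^2+O\big((1+U+\epsilon^2U^2)/L\big).$$
By (6), $U^2\le C(1+U+\epsilon^2U^2)$. For small $\epsilon$ this gives $U\le C$. ∎

*Proof of Theorem 1.* Since $H\ge C\log(Nd)$, the preceding events hold for all pairs of inputs with probability at least $1-e^{-cH}$. Lemma 2 controls the forward norms. Lemmas 1 and 2, applied to $\phi'$ and $\phi'^2$, control the empirical variance of $\phi'(h_l)$.

Condition on such weights and write $J=J_{l,L+1}$, so that $W_l^Ty_l=J^Ta$. By Lemma 3, $\|JJ'^T\|\le CL$ and $\|JJ'^T\|_F^2\le CdL$. The Hanson–Wright inequality and Lemma 4 make it likely that
$$\langle y_l,y_l'\rangle=a^TJJ'^Ta=\prod_{j=l}^Lg'(\rho_j)+O(\epsilon).$$
For $x=x'$ this is backward normalization.

The variable $\langle y_l,h_l'\rangle=\langle a,Jx_l'\rangle$ is centered Gaussian with variance at most $CL$. It is therefore likely to be at most $\epsilon\sqrt d$ in absolute value. Lemmas 2 and 4 give $\langle h_l,h_l'\rangle/d=\rho_l+O(\epsilon)$. The $l$-th component of $\nabla f$ is $y_lh_l^T-h_ly_l^T$, so
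$$K(x,x')=\sum_l\big(\langle y_l,y_l'\rangle\langle h_l,h_l'\rangle-\langle y_l,h_l'\rangle\langle y_l',h_l\rangle\big)=dL\big(\Theta(x,x')+O(\epsilon)\big).$$

Finally, Lemma 5 shows that $\Delta f=\langle a,\Delta x_{L+1}\rangle$ is centered Gaussian with variance at most $Cd^2L^3$. So it is likely that $|\Delta f|\le\epsilon d^{3/2}L$. Replacing $\epsilon$ by a small constant multiple of itself finishes the proof. ∎

Let $\mathcal G$ be the set of $(\theta,a)$ satisfying the conclusions of Theorem 1, together with $|a|\le2$, $|x_l|\le d$ and $\|J_{k,l}\|\le d$ for all inputs and all $k\le l$. We have shown that, for a constant $c_1\in(0,1)$,
$$\mathbb P\{(\theta_0,a)\notin\mathcal G\}\le e^{-c_1H}.\tag{14}$$
For fixed $a$, let $\mathcal G_a$ be the corresponding set of weights.

**Lemma 6.** *Fix $a$. Let $E$ be one of the losses in (1), and let $\Psi(\theta)=e^{-\eta\nabla E(\theta)}\theta$.*

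*(a) Within distance $d^{-7}$ of $\mathcal G_a$, we have $|\nabla f|\le Cd^3$, and the derivative of $\nabla f$ has norm at most $Cd^8$. There both $\nabla E$ and its derivative have norm at most $d^{10}$. Every point within distance $d^{-13}$ of $\mathcal G_a$ is $2\epsilon$-regular.*

*(b) The map $\Psi$ is injective on $\mathcal G_a$, and on this set*
$$\log|\det D\Psi|\ge-\eta\Delta E-2\eta^2d^{23}.$$

*Proof.* (a) Move from $\mathcal G_a$ at unit speed. While all $|x_l|$ and $\|J_{k,l}\|$ are at most $2d$, the chain rule gives
$$|\dot x_l|,\ |\dot h_l|\le CLd^2\le Cd^3,\qquad\|\dot J_{k,l}\|\le L(2d)^2\cdot Cd^3\le Cd^6,\qquad|\dot y_l|\le Cd^6 .$$
So the bounds $2d$ persist for a distance $d^{-7}$.

The formula $y_lh_l^T-h_ly_l^T$ gives the bounds for $\nabla f$. Those for $\nabla E$ follow from $\sum_i|\partial_i\ell|\le d+2\max_i|f(x^i)|\le Cd$ and $\sum_{i,j}|\partial_i\partial_j\ell|\le2$. All quantities in Definitions 2 and 3 change at rate at most $Cd^{11}$. Since $Cd^{-2}\le\epsilon$, the last claim follows.

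(b) Put $A=-\eta\nabla E$. The matrix exponential is 1-Lipschitz on skew-symmetric tuples. If $\Psi(\theta)=\Psi(\tilde\theta)$ for two points of $\mathcal G_a$, then $\operatorname{dist}(\theta,\tilde\theta)\le2\eta d^{10}<d^{-7}$. By bi-invariance and (a),
$$\operatorname{dist}(\theta,\tilde\theta)=\operatorname{dist}\big(e^{A(\theta)},e^{A(\tilde\theta)}\big)\le\eta d^{10}\operatorname{dist}(\theta,\tilde\theta).$$
Hence $\theta=\tilde\theta$.

Let $B$ be the derivative of $\nabla E$, so that $\operatorname{tr}B=\Delta E$. Identify tangent vectors with skew-symmetric tuples, and let $\operatorname{Ad}$ denote conjugation, which is an isometry. Differentiating the exponential gives
$$D\Psi=\operatorname{Ad}_{e^A}(I-\eta SB),\qquad S=\int_0^1\operatorname{Ad}_{e^{-sA}}\,ds .$$
Here $\|S\|\le1$ and $\|S-I\|\le|A|\le\eta d^{10}$. The dimension is at most $d^3$. The power series of the logarithm therefore gives
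$$\log|\det D\Psi|\ge-\eta\operatorname{tr}(SB)-d^3\eta^2d^{20}\ge-\eta\Delta E-2\eta^2d^{23}.\qquad∎$$

*Proof of Theorem 2.* Take $c=c_1/20$ in the definition of admissibility. An admissible $k$ satisfies $k\eta\le1$, and all earlier steps are admissible too. On $\mathcal G$,
$$\Delta E_j=\sum_{i,i'}\partial_i\partial_{i'}\ell_j\,K(x^i,x^{i'})+\sum_i\partial_i\ell_j\,\Delta f(x^i)\le4dL+\epsilon d^{3/2}L\sum_i|\partial_i\ell_j| .$$

Fix $a$, $k$ and $p$. Let $\mathcal S$ be the set of initial weights for which $k$ is admissible, $P_k\le p$ and $\theta_0,\dots,\theta_{k-1}\in\mathcal G_a$. By Lemma 6, the $C^1$ map $\theta_0\mapsto\theta_k$ is injective on $\mathcal S$. Since $2k\eta^2d^{23}\le1$, its Jacobian there has absolute value at least $\exp(-1-4T_k-\epsilon\sqrt d\,p)$. Changing variables and integrating over $a$ gives
$$\mathbb P\{\theta_0\in\mathcal S,\ (\theta_k,a)\in\mathcal B\}\le e^{1+4T_k+\epsilon\sqrt d\,p}\,\mathbb P\{(\theta_0,a)\in\mathcal B\}.\tag{15}$$

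Take $\mathcal B=\mathcal G^c$ and $p=c\epsilon\sqrt d/L$. By (14), the probability that $k$ is admissible and is the first step outside $\mathcal G$ is at most $e^{1+5cH-c_1H}$. There are at most $2/\eta$ possible values of $k$, and $H\ge C\log(1/\eta)$. So all admissible iterates lie in $\mathcal G$, except with probability $e^{-cH}$. This is the first claim. Together with (15), it gives the second. ∎

*Proof of Theorem 3.* We have $\lambda\le1$, since $\Theta$ has unit diagonal. Condition (2) thus implies the hypothesis of Theorem 2. It also gives $R\le\sqrt d$ and $n/\lambda\le1/\epsilon\le\sqrt d$. The loss satisfies the conditions of Section 2.1. Work on the event that $|r_0|\le R$ and all admissible iterates lie in $\mathcal G$. Put $s=\eta dL/n$.

Suppose $\theta_k$ is within $d^{-13}$ of $\mathcal G_a$ and $|r_k|\le R$. By Lemma 6(a), the next step has length at most $C\eta d^3|r_k|/\sqrt n$. The Taylor remainder of each output is at most $Cd^{14}\eta^2|r_k|^2/n\le s\epsilon|r_k|$. Using $2\epsilon$-regularity, we get for every $x\in\mathcal X$
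$$f_{k+1}(x)-f_k(x)=-s\big(\Theta(x,\cdot)r_k+e_k(x)\big),\qquad|e_k(x)|\le3\epsilon\sqrt n\,|r_k|.\tag{16}$$
Since $r_k=\Pi r_k$ and $s\|\Theta\|\le1$, it follows that
$$|r_{k+1}|\le(1-s\lambda+3s\epsilon n)|r_k|\le(1-s\lambda/2)|r_k|.\tag{17}$$

Let $k_*$ be the first step with $T_{k_*}\ge40(n/\lambda)\log d$. Suppose $k\le k_*$ and all earlier iterates lie in $\mathcal G_a$. Then (17) gives
$$P_k\le s\sqrt n\sum_{j<k}|r_j|\le2\sqrt nR/\lambda .$$
By (2), step $k$ is admissible, so $\theta_k\in\mathcal G_a$. By induction, $\theta_{k_*}\in\mathcal G_a$ and $|r_{k_*}|\le Rd^{-20}\le d^{-19}$.

As long as later iterates stay within $d^{-13}$ of $\theta_{k_*}$, (17) continues to hold. The total length of their steps is then at most
$$C\eta d^3\cdot\frac{2}{s\lambda}\cdot d^{-19}\le Cd^{-16}<d^{-13}.$$
So they never leave this ball, and they converge. This proves (a) and (b).

For (c), let $v=s\sum_kr_k$, and note that $s\sum_k|r_k|\le2R/\lambda$. Summing (16) gives
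$$f_\infty(x)=f_0(x)-\Theta(x,\cdot)v+O(\epsilon\sqrt nR/\lambda).$$
On the training set, $r_\infty=0$ implies $|r_0-\Pi\Theta\Pi v|\le C\epsilon nR/\lambda$. Hence $|v-(\Pi\Theta\Pi)^+r_0|\le C\epsilon nR/\lambda^2$. The claim follows from $|\Theta(x,\cdot)|\le\sqrt n$. ∎

*Proof of Corollary 1.* Take $N=n$. By Proposition 1, we may take $\lambda$ constant and $\epsilon=c/n$. By Lemma 4 and (4), it is likely that $|x^i_{L+1}-x^j_{L+1}|^2\le Cd/L$ for all $i,j$. Given such weights, $\Pi(f_0(x^i))_i$ is a centered Gaussian vector with expected squared norm
$$\frac1{2nd}\sum_{i,j}|x^i_{L+1}-x^j_{L+1}|^2\le\frac{Cn}L .$$
The rescaled targets have squared norm at most $n/L$. So with $R^2=Cn\log(2/\delta)/L$, we have $\mathbb P\{|r_0|>R\}\le\delta/2+e^{-cH}$.

The assumed width implies (2) and $e^{-cH}\le\delta/4$. Theorem 3 now applies, and the square loss of $\sqrt Lf+b$ equals $LE$. ∎
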